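# Cascading Bandits with Adversarial Outcomes: A Prefix-Sharing Approach to the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies cascading bandits without the assumption that items behave independently. In each round a learner lists $K$ out of $L$ items and sees only the position of the first item that is clicked or, in the conjunctive version, the first item that fails. For arbitrary outcomes, existing algorithms either compete with a $1-1/e$ fraction of the optimum or treat all $N=\binom LK$ sets as unrelated arms.

We determine the minimax regret against the best set. Up to universal constants it equals $\min\{2^{-K}T,\sqrt{NT/K}\}$ for all $L\ge K+3$ and all horizons beyond a threshold, which is $O(L^{K-1}\log L)$ for fixed $K$. We also show that learning starts far earlier than this rate suggests. Average regret $\varepsilon$ is reached after $L^{O(\sqrt{K\log(1/\varepsilon)})}$ rounds, using only the top positions of each list. This bound holds for every family of feasible sets, and reducing its exponent to $K^{o(1)}$ would give a superlogarithmic Arthur–Merlin communication lower bound.

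## 1 Introduction

Many decisions are tested in stages, and the test stops at the first decisive event. A user scans search results until one is worth a click. A request visits a list of servers until one of them fails. The reward depends only on whether the event occurs, but the learner also sees where it occurs. This position carries information about every other list that contains the same early items.

The value of this information is well understood when items behave independently. Independence is a strong assumption, since similar results attract the same users and servers fail together. We ask what the minimax regret is without it, and how many rounds are needed to come close to the best list.

**Cascading bandits with independent items.** Kveton et al. (2015a,b) introduced the click model and its conjunctive counterpart. For the click model, Vial et al. (2022) showed that the minimax regret is $\tilde\Theta(\sqrt{LT})$. Such results estimate one parameter per item. Under dependence these parameters no longer determine the value of a list.

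**Ranked bandits.** Radlinski et al. (2008) allow arbitrary users and collect at least $(1-1/e)\mathrm{OPT}-O(K\sqrt{LT\log L})$ clicks. Streeter and Golovin (2008) and Pasteris et al. (2024) use the same benchmark. The factor $1-1/e$ is optimal for polynomial-time optimization unless P = NP (Feige, 1998), but this says nothing about the number of observations needed. Against OPT itself, the best bound we know of is $O(\sqrt{NT})$, from treating each set as an arm (Audibert and Bubeck, 2009). It ignores the position and is vacuous for $T\le N$.

**Nonlinear combinatorial bandits.** The closest work is Han et al. (2021). They prove regret $\Theta_K(\sqrt{L^KT})$ for adversarial set selection when the link function is not a low-degree polynomial. Their learner sees only the reward, and their constants depend on $K$. Our lower bound follows their strategy of hiding one set from all others. Cesa-Bianchi and Papini (2026) study related problems with winner feedback.

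**Polynomial approximation.** Linial and Nisan (1990) showed that intersections of about $\sqrt K$ events nearly determine the probability of a union of $K$ events. The underlying polynomials have been used in agnostic learning (Kalai et al., 2008) and private data release (Thaler et al., 2012). We turn them into bandit estimators.

**Our contributions.** All results hold for both objectives.

1. We determine the minimax regret up to universal constants beyond an explicit horizon (Corollary 1). For long horizons, seeing the position improves the regret by a factor of order exactly $\sqrt K$.
2. We give an algorithm whose learning time is subexponential in $K$ (Corollary 2), the first to our knowledge.
3. For short horizons we prove a lower bound, which does not match (Theorem 4). We also identify a complexity-theoretic obstacle to improving the upper bound (Theorem 5).

## 2 Formulation

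In this section we define the interaction, the two objectives and the regret.

**Cascade.** There are $L$ items and a family $\mathcal S$ of $K$-subsets of $[L]$, with $K\ge2$ and $N=|\mathcal S|\ge2$. An adversary fixes sets $F_1,\dots,F_T\subseteq[L]$ of *marked* items. In round $t$ the learner chooses $S_t\in\mathcal S$ and presents it in any order it likes. It observes the position $J_t$ of the first marked item, with $J_t=\infty$ if there is none.

**Two objectives.** Let $u(S,F)=\mathbb 1\{S\cap F\ne\emptyset\}$. In the *disjunctive* model the marked items are the attractive ones, and the reward is $r=u$. In the *conjunctive* model they are the failed ones, and $r=1-u$. We set $\sigma=-1$ in the first case and $\sigma=1$ in the second, so that $r$ equals $-\sigma u$ up to a constant.

**Regret.** The minimax regret is
$$
R_T=\inf_{\text{learner}}\ \sup_{F_1,\dots,F_T}\Big\{\max_{S\in\mathcal S}\sum_{t=1}^T r(S,F_t)-\mathbb E\sum_{t=1}^T r(S_t,F_t)\Big\}.
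$$

**Assumptions.** We assume nothing about the marked sets and place no limit on computation. Our lower bounds use sets $F_t$ that are i.i.d. over time, so they also apply to stochastic cascades with dependent items. Some results concern the standard top-$K$ problem.

**Assumption 1 (All sets are feasible).** $\mathcal S$ contains every $K$-subset of $[L]$, and $L\ge K+3$.

## 3 Estimation from a Single List

Before turning to regret, we study what one round reveals about all feasible sets. Proofs are in Appendix A.

### 3.1 Sharing prefixes

A *score* is a function $w:[K]\to\mathbb R$, extended by $w(\infty)=0$. Let $g_w(S,F)$ be the expectation of $w(J)$ when $S$ is presented in uniformly random order. The score $w\equiv1$ gives $g_w=u$.

For a distribution $q$ on $\mathcal S$ and a set $A$, write $q[A]=\sum_{S\supseteq A}q(S)$. Suppose that $q$ has full support and that the learner presents a set drawn from $q$ in uniformly random order. If $J<\infty$, let $A$ be the set of its first $J$ items and define
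$$
\hat g(S)=\frac{w(J)\,\mathbb 1\{A\subseteq S\}}{q[A]},\qquad S\in\mathcal S. \tag{1}
$$
If $J=\infty$, let $\hat g=0$. One observation thus updates every set that contains the observed prefix, as in importance weighting with side observations (Mannor and Shamir, 2011).

To measure the amount of sharing, fix an exploration distribution $\rho$ on $\mathcal S$. Let $M_j$ be the largest value of $1/\rho[A]$ over the $j$-sets $A$ contained in a feasible set. Then $M_1\le\dots\le M_K$. Under Assumption 1 we take $\rho$ uniform, which gives
$$
M_{K-s}=N\Big/\binom{L-K+s}{s}. \tag{2}
$$
For a general family and a given depth $d$, we pick one feasible superset of each such $d$-set and let $\rho$ be uniform over these picks. This gives $M_d\le L^d$.

**Lemma 1.** *For every $F$ and $S$ we have $\mathbb E\,\hat g(S)=g_w(S,F)$. Moreover,*
$$
\sum_S q(S)\,\mathbb E\,\hat g(S)^2\le\sum_{j:\,w(j)\neq0}\frac{w(j)^2M_j}{j},\qquad
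\sum_S q(S)^{3/2}\,\mathbb E\,\hat g(S)^2\le\sum_{j:\,w(j)\neq0}\frac{w(j)^2\sqrt{M_j}}{j}.
$$

The lemma shows two effects. Shallow positions are cheap because their prefixes are widely shared. Deep positions are expensive, but under a random order the scan stops at position $j$ with probability at most $1/j$, whatever the adversary does.

### 3.2 Upper bound on approximation error

The deep positions can be avoided altogether at the price of a small bias. Call a real polynomial $P$ an *$\varepsilon$-approximation* if $|P(m)-\mathbb 1\{m\ge1\}|\le\varepsilon$ for $m=0,\dots,K$.

**Lemma 2.** *Let $P$ be an $\varepsilon$-approximation of degree at most $d$, where $1\le d\le K$ and $\varepsilon\le1$. There is a score $w$ that vanishes beyond position $d$ and satisfies*
$$
|P(0)+g_w(S,F)-u(S,F)|\le\varepsilon\quad\text{for all }S,F,\qquad |w|\le W_d:=2\min\{3^K,(2eK/d)^d\}.
$$

We use two approximations. The first is the small-error bound for OR of Buhrman et al. (1999), in symmetrized form.

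**Lemma 3.** *(a) There is a universal $C_0\ge1$ such that for every $\varepsilon\in(0,1/3]$ some $\varepsilon$-approximation has degree at most $C_0\sqrt{K\ln(1/\varepsilon)}$.*

*(b) Some $2^{-K}$-approximation has degree at most $K-1$.*

## 4 Regret Analysis for Cascading Bandits

In this section we combine the estimator (1) with online learning and compare the result with lower bounds.

### 4.1 Prefix-sharing algorithm

> **Algorithm 1: Prefix sharing**
>
> Input: score $w$, exploration distribution $\rho$, rates $\eta>0$ and $\gamma\le1/2$, convex function $\psi$.
>
> For $t=1,\dots,T$:
>
> 1. Let $p_t$ minimize $\eta\sigma\sum_{s<t}\langle p,\hat g_s\rangle+\sum_S\psi(p(S))$ over distributions $p$ on $\mathcal S$.
> 2. Draw $S_t$ from $q_t=(1-\gamma)p_t+\gamma\rho$.
> 3. Present $S_t$ in uniformly random order and observe $J_t$.
> 4. Compute $\hat g_t$ from (1) with $q=q_t$.

The rates $\eta$ and $\gamma$ are specified in the proofs.

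### 4.2 Minimax regret

Our first bound uses every position and has no bias.

**Theorem 1 (Regret with full depth).** *Under Assumption 1, Algorithm 1 with $w\equiv1$ and $\psi(x)=-2\sqrt x$ has regret at most*
$$
27\sqrt{NT/K}+NK/2 .
$$

The second bound discards everything below position $d$.

**Theorem 2 (Regret with depth $d$).** *For any family $\mathcal S$, Algorithm 1 with the score of Lemma 2 and $\psi(x)=x\ln x$ has regret at most*
$$
2\varepsilon T+4W_d\sqrt{dM_dT\ln N}.
$$

The lower bound hides one good set behind a parity constraint, which no other list can detect.

**Theorem 3 (Lower bound).** *For any family $\mathcal S$ and any $T$,*
$$
R_T\ge\tfrac1{36}\min\big\{2^{-K}T,\ \sqrt{NT/K}\big\}.
$$
*If the learner sees only its reward, the minimax regret is at least $\frac1{40}\min\{2^{-K}T,\sqrt{NT}\}$.*

Theorem 1 matches the second term of the minimum. Theorem 2 with $d=K-1$ matches the first.

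**Corollary 1 (Minimax regret).** *Under Assumption 1, for every*
$$
T\ge\min\Big\{\frac{4^KN}{K},\ \frac{36^KKN\ln N}{L-K+1}\Big\}
$$
*we have*
$$
\frac1{36}\le\frac{R_T}{\min\{2^{-K}T,\ \sqrt{NT/K}\}}\le28 .
$$

For fixed $K$ and large $L$, the average regret therefore stays at order $2^{-K}$ from about $L^{K-1}\ln L$ rounds until $4^KN/K$ rounds, and then decays as $T^{-1/2}$. With reward feedback alone, the minimax regret for $T\ge4^KN$ is $\Theta(\sqrt{NT})$, by Theorem 3 and Audibert and Bubeck (2009). So over long horizons the position is worth a factor $\Theta(\sqrt K)$.

### 4.3 Short horizons

Over short horizons the position is worth much more. Suppose that in the conjunctive model every item outside one hidden set always fails. A learner who sees only rewards then needs $\Omega(N)$ rounds to reach average regret $1/2$. With positions, no instance requires this.

**Corollary 2 (Subexponential learning time).** *There is a universal constant $C$ such that, for every family $\mathcal S$ and every $\varepsilon\in[2^{-K},1/3]$, we have $R_T\le3\varepsilon T$ whenever*
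$$
T\ge L^{C\sqrt{K\ln(1/\varepsilon)}} .
$$

In particular, a ranked bandit algorithm can come within any fixed additive error of the optimal click rate after $L^{O(\sqrt K)}$ users. The exponent must grow as the error shrinks.

**Theorem 4 (Lower bound for short horizons).** *Under Assumption 1, for every integer $1\le d\le K$, we have $R_T\ge4^{-d}T/2$ whenever $6T\le(\lfloor L/K\rfloor/4)^d$.*

Finally, we explain why the exponent in Corollary 2 is hard to improve substantially. Let $\mathrm{IP}_n(x,y)=\langle x,y\rangle\bmod2$ on $\{0,1\}^n\times\{0,1\}^n$. Its Arthur–Merlin communication complexity $\mathrm{AM}(\mathrm{IP}_n)$ is the least $c$ with the following property. There is a random union of at most $2^c$ rectangles $X\times Y$ whose indicator agrees with $\mathrm{IP}_n$ on each input with probability at least $2/3$. Proving a superlogarithmic lower bound for any explicit function in this model is a long-standing problem (see Göös et al., 2016), and to our knowledge it is open.

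**Theorem 5 (An obstacle).** *Suppose there is a function $\tau(K)=\exp(K^{o(1)})$ such that every family of $K$-subsets of $[2K]$ has $R_T\le T/10$ for some $1\le T\le\tau(K)$. Then $\mathrm{AM}(\mathrm{IP}_n)=\omega(\log n)$.*

Sherstov (2008) gave an implication of a similar kind for statistical query dimension.

## 5 Discussion

We determined the minimax regret of top-$K$ cascading bandits with arbitrary outcomes, up to universal constants, for all horizons covered by Corollary 1. Theorem 3 also shows that no regret bound of the form $\mathrm{poly}(L,K)\,T^{1-c}$ with $c>0$ is possible without independence: take $K$ to be a large constant, $T=N$ and $L\to\infty$.

Our bounds do not match at shorter horizons. For large $L\ge K^2$, the number of rounds needed for average regret $\varepsilon\ge2^{-K}$ lies between $L^{\Omega(\log(1/\varepsilon))}$ and $L^{O(\sqrt{K\log(1/\varepsilon)})}$, provided that $\varepsilon$ is below a small constant. The two exponents have the same order only when $\varepsilon=2^{-\Theta(K)}$. Theorem 5 concerns general families, so an argument specific to top-$K$ lists might avoid it.

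The results are statistical. Algorithm 1 keeps a weight for every feasible set, and it needs the freedom to reorder a list.

## A Missing Proofs

### A.1 Proof of Lemma 1

Let $A\subseteq S$ have size $j$. Under a random order of $S$, the first $j$ items form $A$ with probability $1/\binom Kj$. Given this, $J=j$ exactly when $A$ has one marked item and that item comes last. Put
$$
\kappa(A)=\frac{\mathbb 1\{|A\cap F|=1\}}{j\binom Kj}.
$$
Then $g_w(S,F)=\sum_{\emptyset\ne A\subseteq S}\kappa(A)w(|A|)$, and the observed prefix equals $A$ with probability $q[A]\kappa(A)$. This proves unbiasedness, and it also gives
$$
\mathbb E\,\hat g(S)^2=\sum_{\emptyset\neq A\subseteq S}\frac{\kappa(A)w(|A|)^2}{q[A]}.
$$
Let $\mathcal A_j$ be the collection of $j$-sets contained in a feasible set. For $\beta\ge1$ we have $\sum_{S\supseteq A}q(S)^\beta\le q[A]^\beta$. Hence
$$
\sum_Sq(S)^\beta\,\mathbb E\,\hat g(S)^2\le\sum_j\frac{w(j)^2}{j\binom Kj}\sum_{A\in\mathcal A_j}q[A]^{\beta-1}.
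$$
Both $q[A]$ and $\rho[A]$ sum to $\binom Kj$ over $\mathcal A_j$. In particular $|\mathcal A_j|\le\binom KjM_j$, which settles $\beta=1$. For $\beta=3/2$, Cauchy–Schwarz gives $\sum_{A\in\mathcal A_j}\sqrt{q[A]}\le\binom Kj\sqrt{M_j}$. ∎

### A.2 Proofs of Lemma 2 and Lemma 3(b)

Let $m=|S\cap F|$, $y=K-m$ and $Q(y)=P(K-y)$. Newton's formula gives $Q(y)=\sum_{j=0}^da_j\binom yj$, where $a_j$ is the $j$-th forward difference of $Q$ at $0$. Since $|Q|\le2$ on $\{0,\dots,K\}$, we have $|a_j|\le2^{j+1}$.

Under a random order, $\Pr(J>j)=\binom yj/\binom Kj$. With $c_j=a_j\binom Kj$ we have $\sum_jc_j=Q(K)=P(0)$, so
$$
P(m)=\sum_{j=0}^dc_j\Pr(J>j)=P(0)-\sum_{j=1}^dc_j\Pr(J\le j).
$$
Set $w(i)=-\sum_{j=i}^dc_j$ for $i\le d$, and $w(i)=0$ otherwise. Then $P(m)=P(0)+g_w(S,F)$ and $|w|\le2\sum_{j\le d}2^j\binom Kj\le W_d$. This proves Lemma 2.

For Lemma 3(b), let $P$ be the polynomial of degree at most $K$ with $P(m)=\mathbb 1\{m\ge1\}+(-1)^m2^{-K}$ for $m=0,\dots,K$. Its $K$-th difference vanishes, because $\sum_m(-1)^m\binom KmP(m)=-1+1=0$. So its degree is at most $K-1$. ∎

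### A.3 Proofs of Theorems 1 and 2

Let $\Psi(p)=\sum_S\psi(p(S))$, with Bregman divergence $D_\Psi$. We use the standard inequality for follow-the-regularized-leader (Lattimore and Szepesvári, 2020, Theorem 28.5). For arbitrary loss vectors $\ell_t$ and every distribution $p$,
$$
\sum_t\langle p_t-p,\ell_t\rangle\le\frac{\Psi(p)-\Psi(p_1)}\eta+\frac1\eta\sum_t\big[\eta\langle p_t-p_{t+1},\ell_t\rangle-D_\Psi(p_{t+1},p_t)\big].
$$
We apply it with $\ell_t=\sigma\hat g_t$ and bound each bracket coordinate by coordinate. Define $h(a,x)=\max_{b\ge0}\{x(a-b)-D_\psi(b,a)\}$. Direct maximization gives the following.

- For $\psi(a)=-2\sqrt a$ and $x\sqrt a\ge-1/2$, we have $h(a,x)=a^{3/2}x^2/(1+x\sqrt a)\le2a^{3/2}x^2$.
- For $\psi(a)=a\ln a$ and $x\ge-1$, we have $h(a,x)=a(e^{-x}-1+x)\le ax^2$.

Suppose that $g_w$ is within $\varepsilon$ of $u$ up to an additive constant. Exploration costs at most $\gamma T$, and the bias costs at most $2\varepsilon T$. Since $\hat g_t$ is conditionally unbiased, the regret is at most
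$$
\gamma T+2\varepsilon T+\frac{\max\Psi-\min\Psi}\eta+\frac1\eta\sum_t\mathbb E\sum_Sh\big(p_t(S),\eta\sigma\hat g_t(S)\big). \tag{3}
$$
Note also that $p_t\le2q_t$, because $\gamma\le1/2$.

**Proof of Theorem 1.** Take $\eta=\frac16\sqrt{K/T}$ and $\gamma=8N\eta^2=2NK/(9T)$. If this exceeds $1/2$, then $T<NK/2$ and the bound holds for any rates. Otherwise, $|\hat g_t(S)|\le1/q_t(S)$ and $q_t(S)\ge\gamma/N$ give
$$
\eta|\hat g_t(S)|\sqrt{p_t(S)}\le\eta\sqrt{2N/\gamma}=1/2 .
$$
By Lemma 1, the last term of (3) is therefore at most $2^{5/2}\eta TV$, where $V=\sum_{j=1}^K\sqrt{M_j}/j$.

Since $L-K\ge3$, we have $\binom{L-K+s}s\ge(s+1)^3/6$. Using (2) and $\frac1{K-s}=\frac1K\big(1+\frac s{K-s}\big)$,
$$
V\le\frac{\sqrt{6N}}K\Big(\sum_{s\ge0}(s+1)^{-3/2}+\sum_{s=1}^{K-1}\frac1{\sqrt{s(K-s)}}\Big)\le\frac{\sqrt{6N}}K(2.62+\pi)\le\frac{15\sqrt N}K .
$$
Here convexity bounds the second sum by $\int_0^K(x(K-x))^{-1/2}dx=\pi$. As $\varepsilon=0$, (3) is at most
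$$
\frac{2NK}9+\frac{2\sqrt N}\eta+\frac{85\,\eta T\sqrt N}K\le\frac{NK}2+27\sqrt{NT/K}.\qquad∎
$$

**Proof of Theorem 2.** Take $\eta=\sqrt{\ln N/(3dW_d^2M_dT)}$ and $\gamma=\eta W_dM_d$. If this exceeds $1/2$, the claimed bound exceeds $T$. Otherwise, every prefix $A$ of size at most $d$ has $q_t[A]\ge\gamma/M_d$, so $\eta|\hat g_t|\le1$. By Lemma 1, the last term of (3) is at most $2\eta dW_d^2M_dT$. Since $W_d\ge1$, we also have $\gamma T\le\eta dW_d^2M_dT$. Thus (3) is at most
$$
2\varepsilon T+\frac{\ln N}\eta+3\eta dW_d^2M_dT=2\varepsilon T+2W_d\sqrt{3dM_dT\ln N}.\qquad∎
$$

### A.4 Proof of Theorem 3

In this and the later lower bounds we draw $F_1,\dots,F_T$ i.i.d. and compare the learner with one fixed set. This suffices, because the regret on some deterministic sequence is at least its expectation.

Let $\nu_0$ be the equal mixture of two laws. The first marks each item independently with probability $1/2$, and the second does so with probability $1/K$. Fix $0<\Delta\le2^{-K-1}$. For $S\in\mathcal S$, obtain $\nu_S$ by multiplying the density of the first component by
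$$
1+\sigma2^{K+1}\Delta\,(-1)^{|F\cap S|}.
$$
This factor averages to one over the mark of any single item of $S$. So the marks on any set that does not contain $S$ have the same law under $\nu_S$ and $\nu_0$. This has two consequences.

- Playing $S'\ne S$ gives the same feedback law under $\nu_S$ and $\nu_0$.
- Playing $S$ in any order changes only the probabilities of $J=K$ and $J=\infty$, by $-\sigma\Delta$ and $\sigma\Delta$ respectively.

All sets have equal value under $\nu_0$, so under $\nu_S$ the set $S$ beats every other set by $\Delta$.

The second component alone ensures that $\Pr(J=\infty)\ge\frac12(1-1/K)^K\ge1/8$ and $\Pr(J=K)\ge1/(2eK)$. Bounding KL divergence by $\chi^2$ divergence, one play of $S$ contributes at most $(8+2eK)\Delta^2\le10K\Delta^2$.

We finish with the averaging argument of Auer et al. (2002). Let $n_S$ be the number of plays of $S$. The chain rule and Pinsker's inequality give
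$$
\mathbb E_Sn_S\le\mathbb E_0n_S+T\sqrt{5K\Delta^2\,\mathbb E_0n_S}.
$$
Since $\sum_S\mathbb E_0n_S=T$, the regret averaged over $S$ is at least
$$
\Delta T\Big(1-\frac1N-\sqrt{5K\Delta^2T/N}\Big).
$$
With $\Delta=\min\{2^{-K-1},\sqrt{N/(80KT)}\}$ this is at least $\Delta T/4$, which proves the first claim.

If only the reward is seen, the two outcomes have probabilities at least $1/8$ and $1/4$. One play of $S$ then contributes at most $12\Delta^2$, and we take $\Delta=\min\{2^{-K-1},\sqrt{N/(96T)}\}$. ∎

### A.5 Proofs of the corollaries

**Corollary 1.** The lower bound is Theorem 3. If $T\ge4^KN/K$, the minimum in the denominator equals $\sqrt{NT/K}$, which is at least $2^KN/K\ge NK/2$. Theorem 1 then gives the constant $28$.

Otherwise the minimum equals $2^{-K}T$, and by (2) the hypothesis reads $T\ge36^KKM_{K-1}\ln N$. Theorem 2 with Lemma 3(b) gives
$$
R_T\le2^{1-K}T+8\cdot3^K\sqrt{KM_{K-1}T\ln N}\le10\cdot2^{-K}T.\qquad∎
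$$

**Corollary 2.** Let $d=\min\{K,\lceil C_0\sqrt{K\ln(1/\varepsilon)}\rceil\}$. An $\varepsilon$-approximation of degree at most $d$ exists, by Lemma 3(a) or by interpolation. Theorem 2 gives $R_T\le3\varepsilon T$ once
$$
T\ge16\,dW_d^2M_d\,\varepsilon^{-2}\ln N .
$$
Here $W_d\le2(2eL)^d$, $M_d\le L^d$ and $\ln N\le K\ln L$. Also $1/\varepsilon\le e^d$, because $\ln(1/\varepsilon)\le K$. So the right side is $L^{O(d)}$. ∎

### A.6 Proof of Theorem 4

A *pool* is a set of $M$ items with a uniformly random secret $d$-subset $B$, drawn once. When the pool is used, its marks are uniform subject to a prescribed parity of $|F\cap B|$. The secrets of different pools are independent. Let $H=\binom Md$, and let $s_t$ be the number of items of the pool in $S_t$. We first show that in every round $t\le T$,
$$
\mathbb E\big[2^{-s_t}\mathbb 1\{B\subseteq S_t\}\big]\le3T/H. \tag{4}
$$

Compare the true run with a reference run in which this pool has unconstrained uniform marks. For a given list, the two feedback laws coincide unless the list contains $B$. Suppose that it does, and that the last item of $B$ is the $i$-th pool item in the list. The marks before that item have the same law in both runs, and the scan reaches it with probability at most $2^{-(i-1)}$. So the feedbacks can be coupled to differ with at most this probability.

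In the reference run the lists are independent of $B$. Hence the runs separate within $T$ rounds with probability at most
$$
\frac TH\sum_{i\ge d}\binom{i-1}{d-1}2^{-(i-1)}=\frac{2T}H .
$$
In the reference run, the left side of (4) equals $\mathbb E[2^{-s_t}\binom{s_t}d]/H\le1/H$. This proves (4).

*Conjunctive model.* Let $K-d$ items never be marked. The other $M=L-K+d$ items form one pool with even parity, used in every round. The set consisting of $B$ and the $K-d$ unmarked items has value $2^{1-d}$. Every list has $s_t\ge d$ and value $2^{-s_t}(1+\mathbb 1\{B\subseteq S_t\})$. By (4), the regret per round is at least $2^{-d}-3T/H$.

*Disjunctive model.* Take $G=\lfloor K/d\rfloor$ disjoint pools of size $M=d\lfloor L/K\rfloor$, each with odd parity. In each round one uniformly chosen pool is used, and no other item is marked. A set containing all $G$ secrets always receives a click. When a given pool is used, the learner misses with probability $2^{-s_t}(1-\mathbb 1\{B\subseteq S_t\})$. By convexity, the average of $2^{-s_t}$ over the pools is at least $2^{-K/G}\ge4^{-d}$. By (4), the regret per round is at least $4^{-d}-3T/H$.

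In both models $H\ge(M/d)^d\ge\lfloor L/K\rfloor^d$, so the hypothesis gives $3T/H\le4^{-d}/2$. ∎

### A.7 Proof of Theorem 5

Suppose that $\mathrm{AM}(\mathrm{IP}_n)=O(\log n)$ for infinitely many $n$. The majority of constantly many independent draws has error at most $1/100$, and it is again a union of polynomially many rectangles. By averaging, some fixed union $\bigcup_{i\le K}X_i\times Y_i$ agrees with $\mathrm{IP}_n$ on 99% of the inputs. Adding empty rectangles, we may take $K=n^C$ for a constant integer $C\ge1$.

Let $\mathcal X$ be the set of nonzero $x$ for which the union errs on at most a $1/50$ fraction of all $y$. Markov's inequality gives $|\mathcal X|\ge2^{n-1}-1$. Define
$$
S_x=\{i:x\in X_i\}\cup\{K+i:x\notin X_i\},\qquad F_y=\{i\le K:y\in Y_i\},
$$
and let $\mathcal S=\{S_x:x\in\mathcal X\}$. Then $u(S_x,F_y)$ is the indicator of the union.

Under $\nu_0$ the marked set is $F_y$ with $y$ uniform, and every feasible set has value at most $0.52$. Under $\nu_x$, for $x\in\mathcal X$, the vector $y$ has density $1+\frac\sigma2(-1)^{\langle x,y\rangle}$. Then $S_x$ has value at least $\frac34-\frac32\cdot\frac1{50}=0.72$.

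We bound the information in one round by Parseval's identity, as in statistical query lower bounds (Blum et al., 1994). Fix a list. Let $f_o(y)$ be the indicator of feedback $o$, with Fourier coefficients $\hat f_o(x)$. The probability of $o$ under $\nu_x$ differs from $\nu_0(o)$ by $|\hat f_o(x)|/2$ and is at least $\nu_0(o)/2$. So the KL divergence of the feedback law under $\nu_0$ from that under $\nu_x$ is at most
$$
\frac12\sum_{o:\,\nu_0(o)>0}\frac{\hat f_o(x)^2}{\nu_0(o)} .
$$
Since $\sum_x\hat f_o(x)^2=\nu_0(o)$, these bounds sum over $x$ to at most $(K+1)/2$.

By the chain rule and Pinsker's inequality, the total variation distance between the transcripts under $\nu_0$ and $\nu_x$, averaged over $x\in\mathcal X$, is at most $\sqrt{T(K+1)/(4|\mathcal X|)}$. The total reward is a function of the transcript with values in $[0,T]$. Therefore
$$
R_T\ge T\Big(0.2-\sqrt{T(K+1)/(4|\mathcal X|)}\Big).
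$$
So $R_T\le T/10$ forces $T\ge|\mathcal X|/(25(K+1))=2^{n-O(\log n)}$. For large $n$ this contradicts $T\le\tau(n^C)=\exp(n^{o(1)})$. ∎
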